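\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Ch}{\hat{\mathcal{C}}}
\newcommand{\eopt}{\epsilon_{\rm opt}}
\allowdisplaybreaks

\title{Minimax CRPS Rates for Conditional Quantile Matching\\ with Bounded Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional quantile matching \citep{zhang2026} models a target response by an $\ell_1$-bounded affine combination of independent draws from $K$ fitted source generators. The coefficients minimize the continuous ranked probability score (CRPS) on $n$ target observations. We determine how far its calibration guarantee can be improved. Suppose that responses are bounded, the transfer bias is at most $\Delta$, and each generator has excess CRPS at most $\varepsilon$ at the target covariates. Suppose also that the sources are available only through $nM$ calls to each generator, where $K,M\ge2$. Up to constants and truncation at one, the minimax excess CRPS over all rules for choosing the coefficients is
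\[
\sqrt{\frac{\log(1+K^2/n+K\Delta)}{n}}+\sqrt{\varepsilon\min\{1,K^2\varepsilon+K\Delta\}}+\sqrt{\frac{\log K}{nM}}.
\]
The original estimator, when globally optimized, attains this rate. Our main lower bound uses the noise of the generators to confine the coefficients to a large discrete set. An equal mixture of two calibrations removes $K\Delta$ from the first term, and no mixture of calibrations achieves a better rate.
\end{abstract}

\section{Introduction}

When labels are scarce in a target domain, generative models trained on related source domains can supply synthetic ones. Their value depends on how closely their conditional law can be brought to that of the target. \citet{zhang2026} proposed transfer learning through conditional quantile matching (TLCQM) for this purpose. Given estimates $\hat g^{(k)}$ of $K$ source generators $g^{(k)}$, it produces the response $\beta_0+\sum_k\beta_k\hat g^{(k)}(x,\eta_k)$, with independent noises $\eta_k$. The vector $\beta$ minimizes an empirical CRPS over an $\ell_1$ ball, using $M$ simulated draws at each of $n$ target covariates.

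Their Theorem 3.4 controls downstream prediction through the CRPS error of the calibrated law. Their Theorem 3.5 compares that error with the transfer bias $\Delta_*$, which is the error of the best combination of the true sources. With the dependence on $K$ and $M$ read from its proof, it bounds the difference, at a fixed confidence level, by a multiple of
\begin{equation}\label{eq:old}
e_g+\sqrt{\frac{K\log n}{n}\Big(\Delta_*+e_g+\frac1M\Big)}+\frac{K\log n}{n},
\qquad e_g=\sum_{k=1}^K\|\hat g^{(k)}-g^{(k)}\|_\infty,
\end{equation}
where $\|\hat g-g\|_\infty=\sup_x\E_\eta|\hat g(x,\eta)-g(x,\eta)|$. No lower bound is given.

The optimal rates of convex aggregation \citep{tsybakov2003,lecue2013} do not tell us which parts of \eqref{eq:old} are necessary, for two reasons.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Nonconvexity:} the coefficients act on random draws. The calibrated laws are therefore convolutions, and they need not form a convex family.
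\item \emph{Nonsmoothness:} the sources may have atoms or very little noise. For deterministic sources the CRPS is the absolute loss, so there is no uniform quadratic expansion in $\beta$.
\end{enumerate}

We find the exact order of the best possible guarantee. Throughout, responses are bounded and the sources are accessed through their fitted generators. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{Methodology:} Section~\ref{sec:method} adds a second calibration to TLCQM and mixes the two with equal weights. This needs no further generator calls and no tuning parameter.
\item \textbf{Theory:} Section~\ref{sec:theory} gives matching lower and upper bounds, jointly in $n$, $K$, $M$, the transfer bias and the generator error, with no logarithmic gap. With global optimization, TLCQM is optimal among single calibrations, and the two-component mixture is optimal among all mixtures of calibrations.
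\item \textbf{Examples:} Section~\ref{sec:examples} constructs the hard instances. The main one turns generator noise into a combinatorial constraint on $\beta$. Another shows that generator errors can be amplified by a factor of order $K$, although the weights sum to one.
\end{enumerate}
Appendix~\ref{app:related} discusses earlier work and the origin of the techniques.

\subsection{Notation}

The covariate space $\mathcal X$ is an infinite standard Borel space, and $(X,Y)$ is a target observation with conditional distribution function (CDF) $F^{(0)}$. For conditional CDFs $G,H$, put
\[
\|G-H\|^2=\E\int_\R\big[G(t|X)-H(t|X)\big]^2\,dt .
\]
The score is $\mathrm{CRPS}(G,y)=\int[G(t)-\mathbf 1\{y\le t\}]^2dt$. The expected score of $G$ exceeds that of $F^{(0)}$ by exactly $\|G-F^{(0)}\|^2$ \citep{gneiting2007}. Vector norms carry subscripts. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve absolute constants only; in particular, they hide no dependence on $K$. We assume $n\ge1$, $K\ge2$ and $M\in\{2,3,\dots\}\cup\{\infty\}$.

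\section{Proposed Framework}\label{sec:method}

Algorithm~\ref{alg} contains both estimators that we analyze. Steps 1 and 2 are the calibration of \citet{zhang2026}, and Step 3 is the addition.

\begin{algorithm}[ht]
\caption{Conditional Quantile Matching with an Optional Second Calibration}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} Target data $(X_i,Y_i)_{i\le n}$ and $K$ fitted generators.
\STATE \textbf{Step 1:} Call each generator $M$ times at each $X_i$, and form $\Ch$ as in \eqref{eq:obj}.
\STATE \textbf{Step 2:} Let $\hat\beta$ minimize $\Ch(\beta,\beta)$ over $\beta\in\Theta$.
\STATE \textbf{Step 3 (Optional):} Let $\tilde\beta$ minimize $2\Ch(\hat\beta,\beta)+\Ch(\beta,\beta)$ over $\beta\in\Theta$.
\STATE \textbf{Output:} $\hat G_{\hat\beta}$, or the mixture $\tilde G=\frac12(\hat G_{\hat\beta}+\hat G_{\tilde\beta})$.
\end{algorithmic}
\end{algorithm}

\subsection{Conditional Quantile Matching}

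Let $F^{(k)}$ and $\hat F^{(k)}$ be the true and fitted conditional CDFs of source $k$. Given $X=x$, let $\hat V=(1,\hat V_1,\dots,\hat V_K)$ have independent coordinates $\hat V_k\sim\hat F^{(k)}(\cdot|x)$. For $\beta$ in
\[
\Theta=\{\beta\in\R^{K+1}:\|\beta\|_1\le1\},
\]
write $\hat G_\beta$ for the conditional CDF of $\beta^T\hat V$. Define $G_\beta$ in the same way from the true sources. The transfer bias, the generator error and the excess risk of a conditional CDF $H$ are
\[
\Delta_*=\min_{\beta\in\Theta}\|G_\beta-F^{(0)}\|^2,\qquad
\varepsilon_*=\max_{1\le k\le K}\|\hat F^{(k)}-F^{(k)}\|^2,\qquad
\Exc(H)=\|H-F^{(0)}\|^2-\Delta_* .
\]
The quantity bounded by \eqref{eq:old} is $\Exc(\hat G_{\hat\beta})$. The error $\varepsilon_*$ does not depend on how a generator parametrizes its noise. If the target-to-source covariate density ratios are at most $B_w$, then $\varepsilon_*$ is at most $B_w$ times the largest excess CRPS in the source domains. This is the risk that engression minimizes \citep{shen2025}.

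\subsection{Mixing Two Calibrations}

For $\theta=(\beta,\beta')\in\Theta^2$, let $\hat G_\theta=\frac12(\hat G_\beta+\hat G_{\beta'})$. This is the conditional CDF of $\theta^TW$, where $W=(B\hat V,(1-B)\hat V)$ and $B$ is an independent fair bit. Given independent copies $W_{i1},\dots,W_{iM}$ of $W$ at each $X_i$, set
\begin{equation}\label{eq:obj}
\Ch(\theta)=\frac1n\sum_{i=1}^n\Bigg\{\frac1M\sum_{j=1}^M|Y_i-\theta^TW_{ij}|-\frac{1}{2M(M-1)}\sum_{j\ne j'}|\theta^T(W_{ij}-W_{ij'})|\Bigg\}.
\end{equation}
For $M=\infty$, we take $\Ch(\theta)$ to be the exact average CRPS of $\hat G_\theta$ on the target sample. When $\beta=\beta'$ the bits cancel, and \eqref{eq:obj} is the TLCQM objective. Step 3 is a fixed-weight variant of the star estimator of \citet{audibert2007}. The conditional mean of $\tilde G$ is that of the coefficient vector $(\hat\beta+\tilde\beta)/2$, so mean pseudo-labels keep their original form.

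\section{Theoretical Analysis}\label{sec:theory}

We first state the minimax rates, and then the high-probability bounds showing that Algorithm~\ref{alg} attains them.

\subsection{Assumptions}

\begin{assumption}[Boundedness and independence]\label{ass}
The laws $F^{(0)}(\cdot|x)$, $F^{(k)}(\cdot|x)$ and $\hat F^{(k)}(\cdot|x)$ are supported in $[-1,1]$ for all $x$ and $k$. The target observations are i.i.d. The fitted generators are independent of them and are treated as fixed.
\end{assumption}

This is the setting of Theorem 3.5 of \citet{zhang2026}, with the response bound and the $\ell_1$ radius set to one. For $\Delta,\varepsilon\in[0,1]$, let $\mathcal P(\Delta,\varepsilon)$ be the class of instances (target law, true sources and fitted sources) that satisfy Assumption~\ref{ass}, $\Delta_*\le\Delta$ and $\varepsilon_*\le\varepsilon$.

A \emph{procedure} sees the target sample and may call each fitted generator at most $nM$ times. It chooses the covariates of these calls adaptively, and each call returns a fresh draw. When $M=\infty$, it is given the fitted CDFs. A \emph{single calibration} returns some $\beta\in\Theta$ and predicts $H=\hat G_\beta$. A \emph{mixture} returns a probability measure $\pi$ on $\Theta$ and predicts $H=\int\hat G_\beta\,d\pi(\beta)$. Let $\mathcal R_{\rm single}$ and $\mathcal R_{\rm mix}$ be the infima of $\sup_{\mathcal P(\Delta,\varepsilon)}\E\,\Exc(H)$ over the two kinds of procedure.

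\subsection{Minimax Excess Risk}

Define
\[
\omega(r)=\sqrt{\frac{\log(1+K^2/n+Kr)}{n}},\qquad
\chi(\Delta,\varepsilon)=\sqrt{\varepsilon\min\{1,K^2\varepsilon+K\Delta\}} .
\]

\begin{theorem}\label{thm:minimax}
For all $n\ge1$, $K\ge2$, $2\le M\le\infty$ and $\Delta,\varepsilon\in[0,1]$, the minimax risks over $\mathcal P(\Delta,\varepsilon)$ satisfy
\begin{align*}
\mathcal R_{\rm single}&\asymp\min\Bigg\{1,\ \underbrace{\omega(\Delta)}_{\textbf{Calibration error}}+\underbrace{\chi(\Delta,\varepsilon)}_{\textbf{Generator error}}+\underbrace{\sqrt{\frac{\log K}{nM}}}_{\textbf{Monte Carlo error}}\Bigg\},\\
\mathcal R_{\rm mix}&\asymp\min\Bigg\{1,\ \omega(0)+\chi(\Delta,\varepsilon)+\sqrt{\frac{\log K}{nM}}\Bigg\}.
\end{align*}
The lower bounds hold even if the target covariate law is known. A lower bound of order $\min\{1,\omega(0)+\chi(\Delta,\varepsilon)\}$ holds even if the output may be an arbitrary conditional CDF.
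\end{theorem}

The proof is completed in Appendix~\ref{app:final}. The three terms compare with \eqref{eq:old} as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Calibration error:} If $K\le\sqrt n$ and $\Delta\le1/K$, then $\omega(\Delta)\asymp K/n+\sqrt{K\Delta/n}$. In this range, the factor $\log n$ can be removed from the corresponding terms of \eqref{eq:old}, and nothing more. Outside it, the dependence on $K$ is only logarithmic.

The rate $\omega(0)$ equals that of convex aggregation. Two mixed calibrations achieve it at every level of bias, whereas one calibration cannot. For example, if $K\le\sqrt n$, $\Delta=1/K$, $\varepsilon=0$ and $M=\infty$, then $\mathcal R_{\rm single}\asymp n^{-1/2}$ and $\mathcal R_{\rm mix}\asymp K/n$. This gap concerns the excess over $\Delta_*$, since $\omega(\Delta)\le2\omega(0)+\Delta$.

\item \textbf{Generator error:} At zero bias this term is $\min\{K\varepsilon,\sqrt\varepsilon\}$. The minimax CRPS error with $N$ observations of a $d$-dimensional covariate and H\"older smoothness $s$ is of order $N^{-2s/(2s+d)}$ \citep{pic2023,kunkel2026}. Generators with that accuracy contribute at most a multiple of $KN^{-2s/(2s+d)}$. The exponent is twice the one that \citet{zhang2026} quote for $e_g$. Under an accuracy guarantee alone, no procedure can avoid the factor $K$ when $K^2\varepsilon\le1$.

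\item \textbf{Monte Carlo error:} The term $\sqrt{K\log n/(nM)}$ in \eqref{eq:old} becomes $\sqrt{\log K/(nM)}$. For fixed $K$, an excess risk of order $1/n$ requires $M$ to be at least of order $n$. For $K\ge n$, two draws per observation already give the optimal order.
\end{itemize}

\subsection{Excess Risk of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, and suppose that Steps 2 and 3 reach their global minima to within $\eopt$. Let $u\ge1$ and $\nu_u=\sqrt{(\log K+u)/(nM)}$. Each of the following holds with probability at least $1-2e^{-u}$:
\begin{align}
\Exc(\hat G_{\hat\beta})&\lesssim\omega(\Delta_*)+\chi(\Delta_*,\varepsilon_*)+\nu_u+\sqrt{\frac{\Delta_*u}{n}}+\frac un+\eopt,\label{eq:up1}\\
\Exc(\tilde G)&\lesssim\omega(0)+\chi(\Delta_*,\varepsilon_*)+\nu_u+\frac un+\eopt.\label{eq:up2}
\end{align}
In both bounds, $\chi(\Delta_*,\varepsilon_*)$ may be replaced by $\max_k\|\hat g^{(k)}-g^{(k)}\|_\infty$.
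\end{theorem}

The algorithm uses neither $\Delta_*$ nor $\varepsilon_*$. By the last assertion, \eqref{eq:up1} implies \eqref{eq:old}, and it can be substituted into the downstream bound of \citet{zhang2026}.

The proof is in Appendix~\ref{app:upper}. Its main step splits the CRPS into dyadic blocks of Legendre coefficients. Although the score is not smooth in $\beta$, the block at frequency $R$ is a polynomial in $\beta$ of degree $O(R)$ and has magnitude $O(1/R)$. The statistical cost of a polynomial grows only logarithmically with its degree, so the costs of the blocks are summable.

\section{Worst-Case Examples}\label{sec:examples}

Each term of Theorem~\ref{thm:minimax} comes from one family of instances with finitely supported covariates. A source whose response is not specified returns zero. The propositions below are proved in Appendix~\ref{app:lower}.

\subsection{Generator Noise as a Combinatorial Constraint}\label{sec:ex1}

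Fix $r,\lambda\in(0,1]$ and a small absolute constant $c_1\le1/4$. Put
\[
m=\min\{K-1,\lfloor1/r\rfloor\},\qquad b=\lfloor(K-1)/m\rfloor,\qquad h=c_1\sqrt{r/m}.
\]
Divide the first $mb$ sources into $m$ blocks of size $b$. Let $\mathcal V\subset\R^{mb}$ consist of the vectors that have exactly one nonzero coordinate in each block, equal to $\pm h$. Let $\xi,\xi'$ be independent with density $f(y)=2\cos^2(\pi y)$ on $[-\frac12,\frac12]$. The fitted sources equal the true ones. For $v\in\mathcal V$, define an instance whose covariate has one of three types.
\begin{itemize}[leftmargin=*]
\item \textbf{Type A} (probability $4/5$): The covariate carries a fair sign $\zeta_0$. Source $K$ returns $\zeta_0$, and $Y=\zeta_0/2$.
\item \textbf{Type B} (probability $1/10$): The covariate names a uniformly random block. The sources in that block return independent fair signs, which are not part of the covariate. The response $Y$ is uniform on $\{-h,h\}$.
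\item \textbf{Type C} (probability $1/10$): The covariate carries a uniform $\zeta\in\{-1,1\}^{mb}$. Source $k\le mb$ returns $\zeta_k$, source $K$ returns $2\xi$, and $Y=\lambda v^T\zeta+\xi'$.
\end{itemize}
Type A fixes $\beta_0=0$ and $\beta_K=1/2$. In Type B, a weighted sum of independent signs has the law of $Y$ only if exactly one weight is nonzero and that weight is $\pm h$. A single calibration must therefore commit to one of the $(2b)^m$ elements of $\mathcal V$. Only Type C indicates which element is best, and its signal is weak when $\lambda$ is small.

\begin{proposition}\label{prop:target}
Suppose that $n\lambda^2r^2\le\log(1+Kr)$ and that $c_1$ is small enough. These instances satisfy Assumption~\ref{ass}, with $\varepsilon_*=0$ and $\Delta_*\le(1-\lambda)^2r$. Every single calibration has $\E\,\Exc\gtrsim\lambda r$ on one of them, even for $M=\infty$. If $\lambda=1$, the same holds for arbitrary outputs.
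\end{proposition}

\subsection{Accumulation of Rare Generator Errors}\label{sec:ex2}

Fix $\varepsilon\in(0,1]$ and $\Delta\in[0,1]$, and put
\[
m=\min\{K,\lfloor\varepsilon^{-1/2}\rfloor\},\qquad a=\frac{\sqrt\varepsilon}{4},\qquad q_\pm=\frac1{2m}\pm a,\qquad\tau=\min\Big\{\frac1{16},\sqrt{m\Delta}\Big\}.
\]
The covariate is uniform on $N$ points, and each point $x$ has a hidden sign $\sigma(x)$. The first $m$ true sources are Bernoulli$(q_{\sigma(x)})$, and their fitted versions are Bernoulli$(1/(2m))$. Let $G_\pm$ be the law of $\mathrm{Bin}(m,q_\pm)/m$. Form $F_+$ from $G_+$ by moving mass $\tau$ from $0$ to $1/m$. Form $F_-$ from $G_-$ by moving mass $\tau$ from $1/m$ to $0$. The target law at $x$ is $F_{\sigma(x)}$.

The $m$ errors all affect the probability that every source returns zero. Together they change the CDF by about $ma$ on an interval of length $1/m$, at a cost of about $ma^2$.

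\begin{proposition}\label{prop:source}
These instances belong to $\mathcal P(\Delta,\varepsilon)$. For $N$ large enough, every procedure has $\E\,\Exc\gtrsim\chi(\Delta,\varepsilon)$ on one of them, even with arbitrary outputs and $M=\infty$.
\end{proposition}

\subsection{Sources That Are Costly to Tell Apart}\label{sec:ex3}

Let $M<\infty$ and define $\alpha>0$ by $\alpha^4=\frac1{16}\min\{1,\log K/(nM)\}$. The covariate is uniform on $N$ points, and each point has hidden signs $\sigma_1(x),\dots,\sigma_K(x)$. Source $k$, both true and fitted, returns a sign with mean $\alpha\sigma_k(x)$. The target has the conditional law of an unknown source $J$.

\begin{proposition}\label{prop:mc}
These instances belong to $\mathcal P(0,0)$. For $N$ large enough, every mixture procedure has $\E\,\Exc\gtrsim\alpha^2$ on one of them.
\end{proposition}

\section{Discussion}

For bounded responses, Theorem~\ref{thm:minimax} settles the worst-case order of the calibration error in TLCQM. The published bound can be improved in the sample size, the number of sources and the generator error without changing the estimator. After that, no other rule for choosing one coefficient vector gains more than a constant. Mixing removes the interaction between transfer bias and target sampling error, and two components suffice.

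The results have three limitations. Like \eqref{eq:old}, the upper bounds contain a global optimization error, and we do not show how to make it small efficiently. The lower bounds concern the CRPS; they do not assert that distributional calibration is optimal for downstream mean prediction. Finally, the generator term is sharp when only the accuracy of the generators is known. Raw source data, combined with smoothness assumptions, may allow a better dependence on $K$.

\appendix

\section{Other Related Work}\label{app:related}

\textbf{CRPS learning:} \citet{dombry2024} prove excess risk bounds of order $\sqrt{K\log n/n}$ for Wasserstein-Lipschitz models with $K$ parameters and for convex combinations of $K$ CDFs. \citet{pic2023} and \citet{kunkel2026} obtain minimax rates over smoothness classes. For the convolution family studied here, \eqref{eq:old} is the closest earlier result that we know.

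\textbf{Aggregation:} The rate $\omega(0)$ was identified for convex aggregation under squared loss by \citet{tsybakov2003}, and \citet{lecue2013} showed that empirical risk minimization attains it. The case $\lambda=1$ of Proposition~\ref{prop:target} adapts the classical lower bound to compactly supported noise. \citet{rakhlin2017} study minimax regret as a function of the approximation error. It is known that an estimator confined to a nonconvex class can be slow, and that leaving the class helps \citep{lee1998,audibert2007,mendelson2017}. Midpoints are used for this purpose by \citet{mendelson2017} and \citet{kanade2024}. The new point in Section~\ref{sec:ex1} is to realize this obstruction, with the sharp dependence on $K$, among convolutions indexed by an entire $\ell_1$ ball.

\textbf{Techniques:} For large $K$ we use Maurey's method \citep{pisier1981}, localized as in \citet{bellec2019}. Lemma~\ref{lem:poly} is a consequence of classical VC bounds. \citet{kileel2023} give related covering bounds that involve the ambient dimension. The scaling and convolution properties used in Lemma~\ref{lem:gen} are standard \citep{bellemare2017}. Section~\ref{sec:ex3} is included to complete the rate and follows a familiar pattern: see \citet{gerber2024} for trade-offs between real and simulated data, and \citet{adar2025} for an adaptive lower bound with coins of random bias.

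\section{Proofs for the Upper Bounds}\label{app:upper}

\subsection{Preliminaries}

For CDFs $G,G',H$ with finite means and any coupling of $Z\sim G$ and $Z'\sim G'$, factoring the difference of squares gives
\begin{equation}\label{eq:lip}
\Big|\int(G-H)^2-\int(G'-H)^2\Big|\le2\int|G-G'|\le2\,\E|Z-Z'| .
\end{equation}
If $G$ and $G'$ are supported in $[-1,1]$, then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
(\E Z-\E Z')^2\le\Big(\int|G-G'|\Big)^2\le2\int(G-G')^2 .
\end{equation}
For $a,r\ge0$ and $j\ge1$ we have
\begin{equation}\label{eq:omega}
\omega(jr)\le\sqrt j\,\omega(r),\qquad\omega(a+r)\le2\omega(a)+r .
\end{equation}
The first inequality follows from concavity. For the second, $Kr\le K^2/n+nr^2$ implies $1+K^2/n+K(a+r)\le(1+K^2/n+Ka)^2e^{nr^2}$.

We use symmetrization, contraction, Dudley's entropy bound, the Sudakov--Fernique comparison, Gaussian concentration and the bounded differences inequality in their textbook forms \citep{boucheron2013}. Below, $P$ is the target law, $P_n$ is its empirical measure, and $g=(g_1,\dots,g_n)$ is an independent standard Gaussian vector. All classes are continuously parametrized by subsets of a Euclidean space, so their suprema are measurable.

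\begin{lemma}\label{lem:gen}
Let $\hat\Delta_*=\min_{\beta\in\Theta}\|\hat G_\beta-F^{(0)}\|^2$. Then
\[
\hat\Delta_*-\Delta_*\le\gamma:=\min\Big\{3\chi(\Delta_*,\varepsilon_*),\ 2\max_k\|\hat g^{(k)}-g^{(k)}\|_\infty\Big\}.
\]
\end{lemma}

\begin{proof}
Take $\beta$ attaining $\Delta_*$, and replace the true sources by the fitted ones, one at a time. Scaling two variables by $\beta_k$ multiplies both the $L_1$ distance and the squared $L_2$ distance between their CDFs by $|\beta_k|$. Adding a common independent variable convolves the difference of the CDFs with a probability measure, which increases neither distance. The triangle inequality therefore gives
\[
\|\hat G_\beta-G_\beta\|\le\sum_{k=1}^K\sqrt{|\beta_k|\varepsilon_*}\le\sqrt{K\varepsilon_*},\qquad
\E\int|\hat G_\beta-G_\beta|\le\max_k\E\int|\hat F^{(k)}-F^{(k)}| .
\]
The first bound yields $\hat\Delta_*-\Delta_*\le K\varepsilon_*+2\sqrt{K\varepsilon_*\Delta_*}$. By \eqref{eq:lip} and \eqref{eq:cs}, the second yields both $\hat\Delta_*-\Delta_*\le2\sqrt{2\varepsilon_*}$ and $\hat\Delta_*-\Delta_*\le2\max_k\|\hat g^{(k)}-g^{(k)}\|_\infty$.
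\end{proof}

\begin{lemma}\label{lem:self}
Let $\mathcal H$ be a class of functions with $|f|\le U$ and $Pf^2\le\sigma^2$, and put $\hat\sigma^2=\sup_{\mathcal H}P_nf^2$. Suppose that, for every sample,
\[
\E_g\sup_{f\in\mathcal H}\Big|\frac1n\sum_ig_if(X_i,Y_i)\Big|\le A_0+A_1\hat\sigma .
\]
Then $\E\sup_{\mathcal H}|(P_n-P)f|\lesssim A_0+A_1\sigma+UA_1^2$.
\end{lemma}

\begin{proof}
Let $\mathfrak R$ be the expected Rademacher complexity of $\mathcal H$. Symmetrization and contraction give $\E\hat\sigma^2\le\sigma^2+8U\mathfrak R$. Comparing Rademacher with Gaussian multipliers gives $\mathfrak R\lesssim A_0+A_1\sigma+A_1\sqrt{U\mathfrak R}$. Solve this inequality for $\mathfrak R$ and apply symmetrization.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\mathcal A\subset\R^n$ lie in the image of a polynomial map $\R^p\to\R^n$ of degree at most $D$, where $D\ge1$, and suppose that $\|a\|_2\le s$ on $\mathcal A$. Then $\E\sup_{a\in\mathcal A}|g^Ta|\lesssim s\sqrt{p\log(2D)}$.
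\end{lemma}

\begin{proof}
Take $s=1$, and associate with $a$ the halfspace $\{(g,g_0)\in\R^{n+1}:g^Ta>g_0\}$. Membership of a fixed point is decided by the sign of a polynomial of degree at most $D$ in the $p$ parameters. By Warren's bound, $N\ge p$ such polynomials produce at most $2(2eND/p)^p$ sign patterns \citep[Theorem 8.3]{anthony1999}. So the halfspaces have VC dimension $d\lesssim p\log(2D)$.

Under the standard Gaussian measure, the symmetric difference of the halfspaces for $a$ and $a'$ has probability $\phi/\pi$, where $\phi$ is the angle between $(a,-1)$ and $(a',-1)$. These vectors have length at most $\sqrt2$ and span a parallelogram of area at least $\|a-a'\|_2$. Hence $\phi\ge\sin\phi\ge\|a-a'\|_2/2$. A class of VC dimension $d$ contains at most $e(d+1)(2e/t)^d$ sets whose pairwise symmetric differences have probability at least $t$ \citep{haussler1995}. The logarithm of the $t$-packing number of $\mathcal A$ is thus at most $Cp\log(2D)\log(C/t)$ for $t\le2$. Dudley's bound completes the proof.
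\end{proof}

\subsection{Local Fluctuations of the CRPS}

Put $p=2K+2\le3K$ and $\ell_\theta(x,y)=\mathrm{CRPS}(\hat G_\theta(\cdot|x),y)\in[0,2]$. On $\Theta^2$ we have $\|\theta\|_1\le2$ and $|\theta^TW|\le1$, and $W\in[-1,1]^p$. Fix $\theta_0\in\Theta^2$, and write
\[
f_\theta=\ell_\theta-\ell_{\theta_0},\qquad T_r=\{\theta\in\Theta^2:\|\hat G_\theta-\hat G_{\theta_0}\|^2\le r\}.
\]
By \eqref{eq:lip} and \eqref{eq:cs}, $Pf_\theta^2\le8r$ on $T_r$.

\begin{proposition}\label{prop:mod}
For every $r>0$, we have $Z(r):=\E\sup_{\theta\in T_r}|(P_n-P)f_\theta|\lesssim\omega(r)$.
\end{proposition}

\begin{proof}
We may assume $r\le2$, because $T_2=\Theta^2$. Put $t=p^2/n+pr$. It suffices to show that $Z(r)\lesssim\sqrt{\log(1+t)/n}$.

\medskip\noindent$\bullet$ \textbf{Case I: $t\le1$.} Let $\mathsf P_j$ be the Legendre polynomials, and define
\[
\varphi_1(y)=\frac y2,\qquad\varphi_j(y)=\frac{\mathsf P_j(y/2)-\mathsf P_{j-2}(y/2)}{\sqrt{2j-1}}\quad(j\ge2).
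\]
The derivatives $\varphi_j'(y)=\frac12\sqrt{2j-1}\,\mathsf P_{j-1}(y/2)$ form an orthonormal basis of $L_2[-2,2]$. Bernstein's inequality states that $(1-z^2)^{1/4}|\mathsf P_j(z)|\le\sqrt{2/(\pi j)}$ for $|z|\le1$ and $j\ge1$ \citep[Theorem 7.3.3]{szego1975}. Hence $|\varphi_j|\lesssim1/j$ on $[-1,1]$.

For $R=1,2,4,\dots$, let $\Phi_R=(\varphi_j)_{R\le j<2R}$, so that $\|\Phi_R\|_2^2\lesssim1/R$ on $[-1,1]$. For CDFs supported in $[-1,1]$, integration by parts and Parseval's identity give
\begin{equation}\label{eq:parseval}
\int(G-G')^2=\sum_R\Big\|\int\Phi_R\,dG-\int\Phi_R\,dG'\Big\|_2^2 .
\end{equation}
Set $\mu_{R,\theta}(x)=\E[\Phi_R(\theta^TW)\mid X=x]$. Then $f_\theta=\sum_Rf_{R,\theta}$, where
\[
f_{R,\theta}(x,y)=\|\mu_{R,\theta}(x)-\Phi_R(y)\|_2^2-\|\mu_{R,\theta_0}(x)-\Phi_R(y)\|_2^2 .
\]
For fixed $(x,y)$, this is a polynomial in $\theta$ of degree at most $4R$. Moreover,
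\[
|f_{R,\theta}|\lesssim R^{-1/2}\|\mu_{R,\theta}-\mu_{R,\theta_0}\|_2\lesssim1/R,
\]
so \eqref{eq:parseval} gives $Pf_{R,\theta}^2\lesssim r/R$ on $T_r$. Apply Lemma~\ref{lem:poly} to the vectors $(f_{R,\theta}(X_i,Y_i))_{i\le n}$, $\theta\in T_r$. It shows that Lemma~\ref{lem:self} applies with $A_0=0$ and $A_1=C\sqrt{p\log(8R)/n}$. Summing over the blocks,
\[
Z(r)\lesssim\sum_R\Bigg[\sqrt{\frac{rp\log(8R)}{nR}}+\frac{p\log(8R)}{nR}\Bigg]\lesssim\sqrt{\frac{rp}{n}}+\frac pn\lesssim\sqrt{\frac tn}\lesssim\sqrt{\frac{\log(1+t)}{n}} .
\]

\noindent$\bullet$ \textbf{Case II: $t>1$.} Let $m=\lceil p/t\rceil\le p$ and $L=\log(3ep/m)\le\log(3et)$. We show that $Z(r)\lesssim\sqrt{L/n}$. Since $Z(r)\le4$, we may assume $L\le n$. Fix the sample, and define
\[
|z|_n^2=\frac1n\sum_i\E[(z^TW)^2\mid X=X_i],\qquad\Gamma_\theta=\frac1{\sqrt n}\sum_ig_if_\theta(X_i,Y_i).
\]
By \eqref{eq:lip}, $\E_g(\Gamma_\theta-\Gamma_{\theta'})^2\le4|\theta-\theta'|_n^2$. Let $\Lambda_z$ be a centered Gaussian process that is linear in $z$ and has variance $|z|_n^2$.

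Let $\mathcal N$ be the set of averages of $m$ vectors from $\{0,\pm4e_1,\dots,\pm4e_p\}$. Then $|\mathcal N|\le\binom{2p+m}{m}\le e^{mL}$. If $\|z\|_1\le4$, averaging $m$ independent such vectors with mean $z$ gives a random $\tilde z\in\mathcal N$ with $\E\tilde z=z$ and $\E|\tilde z-z|_n^2\le16/m$. In particular, $T_r$ splits into at most $e^{mL}$ nonempty cells of $|\cdot|_n$-diameter at most $8/\sqrt m$. Choose a point $\theta_c$ in each cell $c$.

For $\theta\in c$ and $z=\theta-\theta_c$, we have $\E|\tilde z|_n\le12/\sqrt m$. With the convention $0/0=0$, it follows that
\[
|\Lambda_z|=|\E_{\tilde z}\Lambda_{\tilde z}|\le\frac{12}{\sqrt m}\max_{z'\in\mathcal N}\frac{|\Lambda_{z'}|}{|z'|_n}.
\]
The right side has expectation at most $C\sqrt L$. By the Sudakov--Fernique comparison, $\E_g\sup_{\theta\in c}|\Gamma_\theta-\Gamma_{\theta_c}|\lesssim\sqrt L$ for every cell. Each of these suprema is a $(16/\sqrt m)$-Lipschitz function of $g$. Gaussian concentration shows that maximizing over the cells adds at most $C\sqrt{mL}/\sqrt m$ to the expectation. Finally, $\E_g\max_c|\Gamma_{\theta_c}|\lesssim\hat\sigma\sqrt{mL}$, where $\hat\sigma^2=\sup_{T_r}P_nf_\theta^2$.

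Lemma~\ref{lem:self} now applies with $A_0=C\sqrt{L/n}$ and $A_1=C\sqrt{mL/n}$, and gives
\[
Z(r)\lesssim\sqrt{L/n}\,\Big(1+\sqrt{rm}+m\sqrt{L/n}\Big).
\]
The bracket is bounded, because $rm\le rp/t+r\le3$ and $m\sqrt{L/n}\le\sqrt{\log(3et)/t}+1$.
\end{proof}

\begin{lemma}\label{lem:unif}
Fix $a\ge0$ and $u\ge1$, and let $w=\omega(a)+\sqrt{au/n}+u/n$. With probability at least $1-2e^{-u}$, all $\theta\in\Theta^2$ satisfy
\[
\big|\Ch(\theta)-\Ch(\theta_0)-Pf_\theta\big|\le C(w+\nu_u)+\tfrac1{28}\big(\|\hat G_\theta-\hat G_{\theta_0}\|^2-a\big)_+ .
\]
\end{lemma}

\begin{proof}
The left side is at most
\[
\underbrace{|(P_n-P)f_\theta|}_{\textbf{Term I}}+\underbrace{2\sup_{\theta'\in\Theta^2}|\Ch(\theta')-P_n\ell_{\theta'}|}_{\textbf{Term II}} .
\]

\noindent$\bullet$ \textbf{Term I:} For $j\ge1$, let $r_j=a+jw\le j(a+w)$ and $u_j=u+2\log(j+1)\lesssim u\sqrt j$. By Talagrand's inequality in the form of \citet{bousquet2002}, with probability at least $1-e^{-u_j}$,
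\[
\sup_{T_{r_j}}|(P_n-P)f_\theta|\lesssim Z(r_j)+\sqrt{r_ju_j/n}+u_j/n\lesssim j^{3/4}w .
\]
The last step uses Proposition~\ref{prop:mod}, the bound $\omega(r_j)\le3\sqrt j\,w$ from \eqref{eq:omega}, and $\sqrt{(a+w)u/n}\le2w$. The failure probabilities sum to less than $e^{-u}$. For the least $j\ge1$ with $\theta\in T_{r_j}$, we have $(j-1)w\le(\|\hat G_\theta-\hat G_{\theta_0}\|^2-a)_+$. Since $Cj^{3/4}\le C'+(j-1)/28$, Term I satisfies the required bound.

\medskip\noindent$\bullet$ \textbf{Term II:} This term vanishes if $M=\infty$. Otherwise, condition on the target sample. The $i$th summand of \eqref{eq:obj} is a U-statistic with mean $\ell_\theta(X_i,Y_i)$ and kernel
\[
\tfrac12\big(|Y_i-\theta^TW|+|Y_i-\theta^TW'|-|\theta^T(W-W')|\big)\in[0,2].
\]
Following \citet{hoeffding1963}, let each permutation $\pi$ of $\{1,\dots,M\}$ define $\lfloor M/2\rfloor$ disjoint pairs. Then $\Ch$ is the average over $\pi$ of averages of $N=n\lfloor M/2\rfloor$ independent kernels. Let $S_\pi$ be the supremum over $\theta$ of the absolute deviation of one such average from $P_n\ell_\theta$.

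After subtracting its value at $\theta=0$, each part of the kernel is a contraction of a linear form in $\theta$. Symmetrization, contraction and $\|\theta\|_1\le2$ give $\E S_\pi\le C\sqrt{\log(2p)/N}$. Bounded differences give $\E e^{s(S_\pi-\E S_\pi)}\le e^{s^2/(2N)}$ for $s>0$. By Jensen's inequality, the average of the $S_\pi$ obeys the same exponential bound. Term II is at most twice this average, so it is at most $C\nu_u$ with probability at least $1-e^{-u}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\bar\beta$ attain $\hat\Delta_*$, and take $\theta_0=(\bar\beta,\bar\beta)$. Put
\[
D(\theta)=Pf_\theta=\|\hat G_\theta-F^{(0)}\|^2-\hat\Delta_*,
\]
and abbreviate $D(\beta,\beta)$ to $D(\beta)$. By Lemma~\ref{lem:gen}, $\Exc(\hat G_\theta)\le D(\theta)+\gamma$.

For the single calibration, $\|\hat G_{\hat\beta}-\hat G_{\bar\beta}\|^2\le2D(\hat\beta)+4\hat\Delta_*$. Step 2 and Lemma~\ref{lem:unif} with $a=4\hat\Delta_*$ therefore give
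\[
D(\hat\beta)\le C(w+\nu_u)+D(\hat\beta)/14+\eopt .
\]
By \eqref{eq:omega} and $\hat\Delta_*\le\Delta_*+\gamma$, we have $w\lesssim\omega(\Delta_*)+\gamma+\sqrt{\Delta_*u/n}+u/n$. This proves \eqref{eq:up1}.

For the mixture, apply Lemma~\ref{lem:unif} with $a=0$. Put
\[
d_1=\|\hat G_{\hat\beta}-\hat G_{\tilde\beta}\|,\qquad d_2=\|\hat G_{\hat\beta}-\hat G_{\bar\beta}\|,\qquad\kappa=C(w+\nu_u)+(d_1+d_2)^2/28 .
\]
Every mixture of $\hat G_{\hat\beta},\hat G_{\tilde\beta},\hat G_{\bar\beta}$ is within distance $d_1+d_2$ of $\hat G_{\bar\beta}$. Comparing with $\bar\beta$ in Steps 2 and 3 thus gives
\[
D(\hat\beta)\le\kappa+\eopt,\qquad2D(\hat\beta,\tilde\beta)+D(\tilde\beta)\le2D(\hat\beta,\bar\beta)+5\kappa+\eopt .
\]
The parallelogram identity gives
\[
D(\tilde\beta)=2D(\hat\beta,\tilde\beta)-D(\hat\beta)+d_1^2/2,\qquad2D(\hat\beta,\bar\beta)=D(\hat\beta)-d_2^2/2 .
\]
Substituting, and using $(d_1+d_2)^2\le2(d_1^2+d_2^2)$, we obtain
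\[
4D(\hat\beta,\tilde\beta)\le7\kappa+3\eopt-(d_1^2+d_2^2)/2\le7C(w+\nu_u)+3\eopt .
\]
This proves \eqref{eq:up2}. The generator error entered only through $\gamma$, which proves the last assertion. \qed

\section{Proofs for the Lower Bounds}\label{app:lower}

\subsection{Two Lemmas}

\begin{lemma}\label{lem:fano}
Let $J_1,\dots,J_m$ be independent and uniform on a set of size $Q\ge2$. If their joint mutual information with the data is at most $0.4\,m\log Q$, then every estimator gets at least $m/10$ coordinates wrong in expectation.
\end{lemma}

\begin{proof}
Let $\bar p$ be the average probability of a correct coordinate, and let $\mathsf h$ be the binary entropy. By independence, the joint information is at least the sum of the coordinate informations. Fano's inequality and concavity bound this sum below by $m[\bar p\log Q-\mathsf h(\bar p)]$. If $\bar p>0.9$, this exceeds $0.4\,m\log Q$, since $\mathsf h(0.9)<\frac12\log2$.
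\end{proof}

The next lemma shows that the Type B loss grows linearly with the distance from its zero set, at a rate that does not depend on the block size.

\begin{lemma}\label{lem:rigid}
Let $\eta_0,\dots,\eta_b$ be independent fair signs, and let $h>0$. For $z\in\R^b$, let $S(z)$ be the squared $L_2$ distance between the CDFs of $Z=\sum_{k=1}^bz_k\eta_k$ and $h\eta_0$. There is an absolute constant $c_0>0$ such that
\[
S(z)\ge c_0\min_{k,\pm}\|z\pm he_k\|_2 .
\]
\end{lemma}

\begin{proof}
By scaling, take $h=1$. Call the minimum $\rho$, and assume $\rho>0$. Put $s=\|z\|_2$ and $s'=(s^2-\|z\|_\infty^2)^{1/2}$. Then $\rho\le|\|z\|_\infty-1|+s'\le|s-1|+2s'$. Define $A\geq0$ by
\[
A^2=\E(Z^2-1)^2=(s^2-1)^2+2\Big(s^4-\sum_kz_k^4\Big)\ge(s^2-1)^2+2(ss')^2 .
\]
Thus $(1+s)|s-1|\le A$. Also $(1+s)s'\le3A$: for $s\ge1/2$ use $1+s\le3s$, and for $s<1/2$ use $(1+s)s'\le3/4\le1-s^2$. Hence $(1+s)\rho\le7A$.

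Bonami's lemma states that a polynomial $Q$ of degree at most two in independent fair signs satisfies $\E Q^4\le81(\E Q^2)^2$ \citep[Section 9.1]{odonnell2014}. The Paley--Zygmund inequality then gives $\Prob(|Z^2-1|>A/2)\ge1/144$. Chebyshev's inequality gives $\Prob(|Z|>17s)\le1/289$. So, with probability at least $1/288$,
\[
\big||Z|-1\big|=\frac{|Z^2-1|}{|Z|+1}>\frac{A}{34(1+s)}\ge\frac{\rho}{238}=:t .
\]
Either $\Prob(|Z|>1+t)\ge1/576$, or $t<1$ and $\Prob(|Z|<1-t)\ge1/576$. Since $Z$ is symmetric, the two CDFs differ by at least $1/1152$ on $(1,1+t)$ in the first case, and on $(1-t,1)$ in the second. Therefore $S(z)\ge t/1152^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:target}}

We have $mh\le c_1\le1/4$ and $mh^2=c_1^2r$, so all responses lie in $[-1,1]$. We also have
\begin{equation}\label{eq:entropy}
m\log(2b)\gtrsim\log(1+Kr)/r .
\end{equation}
If $m=K-1$, this follows from $\log(1+Kr)\le Kr$. Otherwise $m\ge1/(2r)$ and $2b\ge Kr/2$, so that $1+Kr\le(2b)^3$.

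\medskip\noindent$\bullet$ \textbf{Step 1: the Type C loss.} The squared $L_2$ distance between the CDFs of $\xi$ and $\xi+\mu$ is
\[
\psi(\mu)=\E|\mu+\xi-\xi'|-\E|\xi-\xi'| .
\]
This function is even and vanishes at zero, and $\psi''=2f*f$ is continuous with values in $[0,4]$. On $[-\frac12,\frac12]$ we have $\psi''\ge2c_2$ for an absolute constant $c_2>0$.

The function $\Psi(z)=\E\,\psi(z^T\zeta)$ is convex, is invariant under permutations and sign changes of the coordinates, and satisfies $\Psi(z)\le2\|z\|_2^2$. Averaging over $\zeta_k$ gives
\[
\partial_k\Psi(z)=z_k\,\E\,\psi''\Big(Uz_k+\sum_{l\ne k}z_l\zeta_l\Big),
\]
where $U$ is independent and uniform on $[-1,1]$. Hence $|\partial_k\Psi(z)|\le4|z_k|$. Integrating one coordinate at a time gives
\begin{equation}\label{eq:mono}
\Psi(z)-\Psi(z')\ge c_2\big(\|z\|_2^2-\|z'\|_2^2\big)\qquad\text{if }\|z\|_1\le\tfrac12\text{ and }|z'_k|\le|z_k|\text{ for all }k .
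\end{equation}

\noindent$\bullet$ \textbf{Step 2: rounding to $\mathcal V$.} Let $F_v$ be the target conditional CDF under $v$. For $\beta\in\Theta$, write $z=(\beta_1,\dots,\beta_{mb})$, with blocks $z_{[1]},\dots,z_{[m]}$, and put $d=|\beta_0|+|\beta_K-\frac12|$. The average Type A loss is $\max\{|\beta_0|,|\beta_K-\frac12|\}\ge d/2$. Replacing $(\beta_0,\beta_K)$ by $(0,\frac12)$ removes this loss. By \eqref{eq:lip}, it raises the loss on each other type by at most $2d$. Since $\frac45\cdot\frac d2=\frac15\cdot2d$,
\begin{equation}\label{eq:split}
10\,\|G_\beta-F_v\|^2\ge\frac1m\sum_{j=1}^mS(z_{[j]})+\Psi(z-\lambda v),
\end{equation}
with equality when $d=0$. The choice $d=0$, $z=v$, with all other coefficients zero, lies in $\Theta$. Therefore
\[
\Delta_*\le\Psi((1-\lambda)v)/10\le(1-\lambda)^2r .
\]

Let $\hat v$ be a point of $\mathcal V$ nearest to $z$; it depends only on $\beta$. Each block of $\nabla\Psi(\hat v-\lambda v)$ has Euclidean norm at most $8h$. By convexity and Lemma~\ref{lem:rigid}, the right side of \eqref{eq:split} is at least
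\[
\Psi(\hat v-\lambda v)+\Big(\frac{c_0}{m}-8h\Big)\sum_j\|z_{[j]}-\hat v_{[j]}\|_2\ \ge\ \Psi(\hat v-\lambda v),
\]
provided that $c_1\le c_0/8$. By symmetry, $\Psi((1-\lambda)v)=\Psi((1-\lambda)\hat v)$. The vectors $\hat v-\lambda v$ and $(1-\lambda)\hat v$ meet the conditions of \eqref{eq:mono}, and their squared norms differ by $\lambda\|\hat v-v\|_2^2$. Consequently,
\begin{equation}\label{eq:decode}
\Exc(G_\beta)\ge\frac{c_2}{10}\,\lambda\,\|\hat v-v\|_2^2 .
\end{equation}

If $\lambda=1$ and the output $H$ is arbitrary, instead let $\hat v$ minimize $\|H-F_{\hat v}\|$ over $\mathcal V$. Then $\Delta_*=0$, and \eqref{eq:mono} with $z'=0$ gives
\begin{equation}\label{eq:decode2}
\Exc(H)\ge\frac14\|F_{\hat v}-F_v\|^2=\frac1{40}\Psi(\hat v-v)\ge\frac{c_2}{40}\|\hat v-v\|_2^2 .
\end{equation}

\noindent$\bullet$ \textbf{Step 3: information.} Draw $v$ uniformly from $\mathcal V$. The sources, the covariate law and the responses of Types A and B do not depend on $v$. On Type C, the response has density $f_\mu=f(\cdot-\mu)$ with $\mu=\lambda v^T\zeta$. Put $\kappa=\E\mu^2=c_1^2\lambda^2r\le1/2$, and note that $\E\mu^4\le3\kappa^2$.

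Use the reference density $q=(1-\kappa)f+\kappa/2\ge(f+\kappa)/2$ on $[-1,1]$. Since $\sqrt f$ is Lipschitz on $\R$, we have $(f_\mu-q)^2\lesssim\mu^2f+\mu^4+\kappa^2$. Hence
\[
\E\,\mathrm{KL}(f_\mu\|q)\le\E\int_{-1}^1\frac{(f_\mu-q)^2}{q}\lesssim\E\mu^2+\frac{\E\mu^4}{\kappa}+\kappa\lesssim\kappa .
\]
The mutual information between $v$ and the data is thus at most $Cn\kappa\le Cc_1^2\log(1+Kr)/r$. By \eqref{eq:entropy}, it is at most $0.4\,m\log(2b)$ once $c_1$ is small enough. Lemma~\ref{lem:fano}, applied to the blocks of $v$, gives $\E\|\hat v-v\|_2^2\ge2h^2m/10=c_1^2r/5$. Both claims now follow from \eqref{eq:decode} and \eqref{eq:decode2}. \qed

\subsection{Proof of Proposition~\ref{prop:source}}

Since $a\le1/(4m)$, we have $q_\pm\in[\frac1{4m},\frac3{4m}]$. So $G_\pm$ has mass $(1-q_\pm)^m\ge1/4$ at $0$ and mass $mq_\pm(1-q_\pm)^{m-1}\ge1/16$ at $1/m$, and $F_\pm$ are probability laws. Also $\varepsilon_*=a^2\le\varepsilon$. Equal weights on the first $m$ sources show that $\Delta_*\le\tau^2/m\le\Delta$.

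On $[0,1/m)$, the two possible target CDFs differ by
\[
2\tau+(1-q_-)^m-(1-q_+)^m\ge2\tau+2am(1-q_+)^{m-1}\ge2\tau+am/2 .
\]
Draw the hidden signs independently and uniformly. The fitted generators do not depend on them. At a point outside the target sample, the sign is therefore still fair given the output. The expected loss there is at least $\frac14\int(F_+-F_-)^2\ge(\tau+am/4)^2/m$. The average excess risk is at least
\[
\Big(1-\frac nN\Big)\frac{(\tau+am/4)^2}{m}-\frac{\tau^2}{m}\ \longrightarrow\ \frac{a\tau}{2}+\frac{a^2m}{16}\qquad(N\to\infty).
\]
If $m=K$, the limit is at least a multiple of $\sqrt\varepsilon\min\{1,\sqrt{K\Delta}\}+K\varepsilon\ge\chi(\Delta,\varepsilon)$. Otherwise $m\ge\frac12\varepsilon^{-1/2}$, and the limit is at least a multiple of $\sqrt\varepsilon\ge\chi(\Delta,\varepsilon)$. \qed

\subsection{Proof of Proposition~\ref{prop:mc}}

The target equals a source and the generators are exact, so $\Delta_*=\varepsilon_*=0$. Draw $J$ and all hidden signs independently and uniformly. Condition on the event that $X_1,\dots,X_n$ are distinct, whose probability tends to one as $N\to\infty$. Let $\mathbb Q_k$ be the law of everything the procedure sees when $J=k$. Let $\mathbb Q_0$ be the corresponding law when the $Y_i$ are fair signs independent of the hidden signs.

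The target sample has the same law under $\mathbb Q_k$ and $\mathbb Q_0$. Given that sample, the hidden signs are independent and fair, except that $\sigma_k(X_i)$ has mean $\alpha Y_i$ under $\mathbb Q_k$. They remain conditionally independent after each adaptive call, because the likelihood factorizes. Only a call to source $k$ at some $X_i$ can therefore have different conditional laws under the two measures.

Suppose that $\sigma_k(X_i)$ has posterior mean $s$ under $\mathbb Q_0$ just before such a call. By Bayes' rule, its posterior mean under $\mathbb Q_k$ is $(s+\alpha Y_i)/(1+\alpha Y_is)$. This is within $2\alpha$ of $s$, since $\alpha\le1/2$. The two conditional means of the answer thus lie in $[-\frac12,\frac12]$ and differ by at most $2\alpha^2$. Bounding the Kullback--Leibler divergence by the chi-square divergence, the call contributes at most $\frac43(2\alpha^2)^2\le6\alpha^4$. The chain rule gives
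\[
\mathrm{KL}(\mathbb Q_k\|\mathbb Q_0)\le6nM\alpha^4\le0.4\log K ,
\]
and the same bound holds for the mutual information between $J$ and the data.

Let $\bar\beta$ be the mean of the returned mixing measure, and let $\hat J$ maximize $\bar\beta_k$ over $1\le k\le K$. By Lemma~\ref{lem:fano}, $\hat J\ne J$ with probability at least $1/10$. On that event,
\[
\sum_{k=1}^K(\bar\beta_k-\mathbf 1\{k=J\})^2\ge\bar\beta_{\hat J}^2+(1-\bar\beta_J)^2\ge1/2 .
\]
At least $N-n-KnM$ points are neither observed nor queried, and their hidden signs are still independent and fair. At such a point $x$, the predicted and target means differ by
\[
\bar\beta_0+\alpha\sum_{k=1}^K(\bar\beta_k-\mathbf 1\{k=J\})\sigma_k(x).
\]
By \eqref{eq:cs}, the expected loss there is at least $\alpha^2/4$ whenever $\hat J\ne J$. Letting $N\to\infty$, the average excess risk is at least $\alpha^2/40-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:final}

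The upper bounds follow by integrating the tails in Theorem~\ref{thm:upper} with $\eopt=0$, and using $\Exc\le2$.

For the lower bounds, first take $\lambda=1$ and $r=\frac12\min\{1,\omega(0)\}$ in Proposition~\ref{prop:target}. To check its hypothesis, put $x=K/\sqrt n$ and $y=\frac12\sqrt{\log(1+x^2)}$. Then
\[
(1+xy)^4\ge1+4xy+6x^2y^2\ge1+x^2,
\]
because $y\ge x/4$ when $x\le1$, and $6y^2\ge1$ when $x\ge1$. Thus $y^2\le\log(1+xy)$, which is the hypothesis at $r=\omega(0)/2$. It also holds for smaller $r$, since $\log(1+Kr)/r^2$ is decreasing. We obtain a lower bound of order $\min\{1,\omega(0)\}$ on $\mathcal P(0,0)$, for arbitrary outputs.

Next, if $\Delta>0$, take $r=\Delta$ and choose $\lambda$ so that
\[
\lambda\Delta=\min\Big\{\Delta,\sqrt{\log(1+K\Delta)/n}\Big\}.
\]
Proposition~\ref{prop:target} gives $\mathcal R_{\rm single}\gtrsim\lambda\Delta$. We have $\omega(\Delta)\le\omega(0)+\sqrt{\log(1+K\Delta)/n}$, and $\omega(\Delta)\le2\omega(0)+\Delta$ by \eqref{eq:omega}. Hence $\omega(\Delta)\le2\omega(0)+\lambda\Delta$. Together with the previous paragraph, this gives $\mathcal R_{\rm single}\gtrsim\min\{1,\omega(\Delta)\}$.

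Propositions~\ref{prop:source} and~\ref{prop:mc} supply the other two terms whenever they are nonzero; the latter applies to single calibrations because they are mixtures. The maximum of the three lower bounds is at least a third of their sum. Within each family the covariate law is fixed, so revealing it does not affect the bounds. \qed

\end{document}
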